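# Infinite Products of Convolutions and the Lasry–Lions Theorem in Superreflexive Spaces

Claude

*Autonomous unpublished manuscript*

Let $\gamma$ be a superlinear convex function on a Banach space, uniformly convex and uniformly smooth on bounded sets, and let $\gamma_t(x)=t\gamma(x/t)$. Such functions exist exactly on the superreflexive spaces. We prove that for every Lipschitz function $f$ and every $\theta\in(0,1)$ the infinite alternating product of inf- and sup-convolutions $f\boxplus\gamma_t\boxminus\gamma_{\theta t}\boxplus\gamma_{\theta^2t}\boxminus\cdots$ has a uniformly continuous Fréchet derivative. In general the product cannot be truncated: for $\gamma(x)=|x|^4$ in the plane, no finite product makes $|x_1|-|x_2|$ differentiable. The smoothness assumption on $\gamma$ is necessary, and for lacunary parameters uniform convexity can be dropped. The main proof compares two martingales of slopes. Under the same two assumptions it shows that solutions of $du+\gamma^*(Du)\circ dW=0$ with Lipschitz data and Brownian $W$ are $C^1$ in space outside a set of times of Hausdorff dimension $1/2$.

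*Keywords:* Infimal convolution, Lasry–Lions regularization, weak convexity, superreflexive space, martingale, stochastic Hamilton–Jacobi equation

*2020 Mathematics Subject Classification:* 46B20, 41A65, 49J52, 35F21, 60H15

## 1. Products of convolutions

We work in a real Banach space $E\ne\{0\}$. By a *kernel* we mean a convex function $\gamma:E\to\mathbb R$ that is bounded on bounded sets and satisfies $\gamma(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. A kernel is Lipschitz on bounded sets. We write $H=\gamma^*$ for its conjugate and $\gamma_t(x)=t\gamma(x/t)$ for $t>0$. Two further assumptions will be used:

**(A1)** for all $R,\varepsilon>0$ there is $\delta>0$ such that $\gamma(v)+\gamma(w)-2\gamma\left(\frac{v+w}2\right)\ge\delta$ whenever $\|v\|,\|w\|\le R$ and $\|v-w\|\ge\varepsilon$;

**(A2)** $\gamma$ is Fréchet differentiable, and $\gamma'$ is uniformly continuous on bounded sets.

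The kernels satisfying (A1) are those studied by Ivanov [8]. The square of a uniformly convex and uniformly smooth norm satisfies (A1) and (A2), and every superreflexive space has such an equivalent norm [5, Chapter IV]. Conversely, (A1) forces superreflexivity (Lemma 5.3). For $E=\mathbb R^d$, the conjugates of the kernels with (A1) and (A2) are exactly the superlinear, strictly convex $C^1$ functions.

As in [8], we denote the two convolutions by
$$(f\boxplus g)(x)=\inf_y\big(f(x-y)+g(y)\big),\qquad (f\boxminus g)(x)=\sup_y\big(f(x+y)-g(y)\big),$$
and read chains of them from left to right. Put $T_0f=f$, and $T_tf=f\boxplus\gamma_t$, $T_{-t}f=f\boxminus\gamma_t$ for $t>0$. Thus
$$T_tf(x)=\begin{cases}\inf_v\big(f(x-tv)+t\gamma(v)\big),&t>0,\\ \sup_v\big(f(x-tv)+t\gamma(v)\big),&t<0.\end{cases}\tag{1}$$
These operators preserve order and commute with translations and with the addition of constants. Hence they do not increase uniform distances. With $f_-(x)=-f(-x)$, they obey the rules
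$$T_aT_b=T_{a+b}\ \ (ab\ge0),\qquad T_{-t}T_tf\le f\le T_tT_{-t}f\ \ (t\ge0),\qquad (T_tf)_-=T_{-t}f_-;\tag{2}$$
see [8, (6), (16), (19)].

Let $\mathrm{Lip}_L$ be the set of $L$-Lipschitz functions on $E$. Given $\gamma$ and $L$, we fix $\Lambda\ge1$ such that
$$\gamma(v)\ge\gamma(0)+L\|v\|+1\quad\text{for }\|v\|\ge\Lambda,\tag{3}$$
and put $K=L\Lambda+\sup_{\|v\|\le\Lambda}|\gamma(v)|$. For $f\in\mathrm{Lip}_L$, only vectors with $\|v\|\le\Lambda$ matter in (1), and
$$T_tf\in\mathrm{Lip}_L,\qquad \|T_tf-f\|_\infty\le K|t|.\tag{4}$$

A sequence $\tau=(\tau_k)_{k\ge1}$ of positive numbers is *admissible* if $\sup_k\tau_{k+1}/\tau_k<1$. For admissible $\tau$ and $f\in\mathrm{Lip}_L$ we define
$$P_\tau f=f\boxplus\gamma_{\tau_1}\boxminus\gamma_{\tau_2}\boxplus\gamma_{\tau_3}\boxminus\gamma_{\tau_4}\boxplus\cdots.\tag{5}$$
By (4) the partial products converge uniformly, $P_\tau f\in\mathrm{Lip}_L$, and $P_{t\tau}f\to f$ uniformly as $t\to+0$. The last rule in (2) transfers our smoothness results to products that begin with $\boxminus$.

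We write $C^{1,u}$ for the class of functions with a uniformly continuous Fréchet derivative on $E$. The distance of a Lipschitz function $g$ from smoothness at scale $\rho$ will be measured by
$$\omega_g(\rho)=\sup\left\{\frac{g(x+z)-g(x)-g(y+z)+g(y)}{\|z\|}\ :\ \|x-y\|\le\rho,\ z\ne0\right\}.$$
A bound $\omega_g(\rho)\le\varepsilon$ is preserved by pointwise limits.

**Lemma 1.1.** *Let $g\in\mathrm{Lip}_L$.*

(i) *If $\omega_g(\rho)\to0$ as $\rho\to+0$, then $g\in C^{1,u}$ and $\|g'(x)-g'(y)\|\le\omega_g(\|x-y\|)$.*

(ii) *For every kernel and every real $t$ we have $\omega_{T_tg}(\rho)\le\omega_g(\rho+2\Lambda|t|)$.*

## 2. Regularization with nonquadratic kernels

Lasry and Lions [11] proved that in a Hilbert space, with $\gamma=\frac12\|\cdot\|^2$, two factors of (5) already give a function with Lipschitz derivative. The first convolution bounds second differences on one side. The second bounds them on the other side, and the first bound survives.

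Ivanov [8] examined this mechanism for general kernels. Let $\mathcal{CWC}(\gamma)$ and $\mathcal{CWC}_-(\gamma)$ be the classes of proper functions with $f\boxplus\gamma\boxminus\gamma=f$ and $f\boxminus\gamma\boxplus\gamma=f$, respectively. He showed under (A1) that membership in $\mathcal{CWC}(\gamma)$ survives short inf-convolutions, with a small loss in the parameter, exactly for the weakly convex functions of the class $\mathcal{WC}(\gamma)$ [8, Theorem 4.4]. For $\gamma(x)=|x|^4$ in the plane he found a member of $\mathcal{CWC}(\gamma)$ that lies in no class $\mathcal{WC}(\gamma_t)$ [8, Example 4.5]. So the second convolution can destroy what the first one achieved.

Other extensions of the Lasry–Lions method are due to Attouch and Azé [1] and Strömberg [16]. In superreflexive spaces, approximations with Hölder derivative have been obtained by changing the construction. Cepedello Boiso [4] uses a convex envelope and kernels that are not translation invariant. Johanis [9] combines an inf-convolution with an insertion theorem of Ilmanen type (see [3], [10]) and preserves the Lipschitz constant. The existence of smooth approximations is therefore known. Our subject is the question behind [8]: do the operations $\boxplus\gamma_t$ and $\boxminus\gamma_t$ themselves produce smoothness?

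For kernels satisfying (A1) and (A2) the answer is yes, provided that infinitely many operations are allowed. The smoothness may appear only in the limit. Finite alternating products, usually with increasing parameters, are familiar in mathematical morphology as alternating sequential filters [15].

## 3. Strings and paths

A *string* is a finite sequence $s=(s_0,\dots,s_n)$ of real numbers. It determines the operator
$$T[s]=T_{s_n-s_{n-1}}\cdots T_{s_1-s_0}.$$
The following properties were established in $\mathbb R^d$ by Gassiat, Gess, Lions and Souganidis [7]. Their argument applies in any Banach space and is recalled in Section 5.

**Lemma 3.1.** *Let $\gamma$ be a kernel and $f\in\mathrm{Lip}_L$. Let $s,s'$ be strings with the same number of entries and with $s_0=s_0'$, $s_n=s_n'$.*

(i) *If $s_j\le s_j'$ for all $j$, then $T[s']f\le T[s]f$.*

(ii) $\|T[s]f-T[s']f\|_\infty\le2K\max_j|s_j-s_j'|$.

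(iii) *If every $s_j$ lies between $s_0$ and $s_n$, then $T[s]f=T_{s_n-s_0}f$.*

Let $\xi$ be a continuous real function on a compact interval $I$, and let $s$ be the string of its values along a partition of $I$. By (ii), applied after repeating entries, $T[s]f$ converges uniformly as the mesh tends to zero. We denote the limit by $T[\xi,I]f$. The operators belonging to adjacent intervals compose. For $E=\mathbb R^d$ and bounded Lipschitz $f$, the function $u(t,\cdot)=T[\xi,[0,t]]f$ is the pathwise viscosity solution of
$$du+H(Du)\circ d\xi=0,\qquad u(0,\cdot)=f\tag{6}$$
(see [7], [12]). In general we take this formula as the definition of the solution.

For Brownian $\xi$ the solution of (6) is $C^{1,1}$ outside a set of times of dimension $1/2$ if $H$ is quadratic (Gassiat and Gess [6]), or if $d=1$ and $H$ is $C^2$ and uniformly convex (Lions and Souganidis [12]). It is also shown in [12, Theorem 1.4] that the estimates behind these results break down for nonquadratic $H$ when $d>1$.

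Our estimate depends on the following feature of a string. We say that $s$ has an *$M$-crossing of size $r>0$* at the index $k$ if
$$(s_{k-1}-s_n)(s_k-s_n)<0,\qquad |s_{k-1}-s_n|,\ |s_k-s_n|\ge r,\qquad \sum_{j>k}|s_j-s_{j-1}|\le Mr.\tag{7}$$
That is, the $k$-th step passes the final level with a margin $r$ on both sides, and the rest of the string has variation at most $Mr$.

## 4. Main results

**Theorem 4.1.** *Let a kernel $\gamma$ satisfy* (A1), *and let $\tau$ be admissible. The following are equivalent:*

(i) *$\gamma$ satisfies* (A2);

(ii) *$P_\tau f\in C^{1,u}$ for every Lipschitz function $f$.*

*In that case, for every $L$ there is a function $\omega$, with $\omega(\rho)\to0$ as $\rho\to+0$, such that*
$$\|(P_{t\tau}f)'(x)-(P_{t\tau}f)'(y)\|\le\omega\left(\frac{\|x-y\|}t\right),\qquad f\in\mathrm{Lip}_L,\ \ t>0,\ \ x,y\in E.\tag{8}$$

The ratios $\tau_{k+1}/\tau_k$ may equal any $\theta<1$, whatever the kernel. For lacunary parameters there is a simpler proof, which does not need uniform convexity.

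**Theorem 4.2.** *If $\tau$ is admissible and $\tau_{k+1}/\tau_k\to0$, then Theorem 4.1 holds for every kernel, without* (A1). *If $\tau_k=2^{-2^k}$ and $\gamma'$ is $\alpha$-Hölder on bounded sets, $0<\alpha\le1$, then one can take $\omega(\rho)=C\rho^{\alpha^2/16}$.*

We do not claim that this exponent is optimal. The next result shows that infinitely many factors are needed even for the polynomial kernel of [8, Example 4.5].

**Theorem 4.3.** *Let $E=\mathbb R^2$, $\gamma(x)=(x_1^2+x_2^2)^2$ and $f(x)=|x_1|-|x_2|$. For every $n$ and all real $t_1,\dots,t_n$, the function $T_{t_n}\cdots T_{t_1}f$ is not differentiable at the origin.*

The product (5) shares the variational properties of the Lasry–Lions regularization. It also gives an explicit insertion formula, as the operator of Bernard [3] does in Hilbert space.

**Corollary 4.4.** *Let a kernel $\gamma$ satisfy* (A1) *and* (A2), *and let $\tau$ be admissible.*

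(i) *Suppose that $\gamma\ge\gamma(0)=0$, and let $f$ be bounded or uniformly continuous. Then* (5) *converges uniformly, $P_\tau f\in C^{1,u}$, and $f\boxplus\gamma_{\tau_1}\le P_\tau f\le f$. If $f$ is also lower semicontinuous, then $P_\tau f$ and $f$ have the same infimum and minimizers, and $P_{t\tau}f\to f$ pointwise as $t\to+0$.*

(ii) *Suppose that $\tau_1\le1$, and put $c=\tau_1-\tau_2+\tau_3-\cdots$. If $g\in\mathcal{CWC}(\gamma)$ and $h\in\mathcal{CWC}_-(\gamma)$ are Lipschitz and $g\le h$, then the $C^{1,u}$ function $P_\tau(g\boxminus\gamma_c)$ lies between $g$ and $h$.*

Theorem 4.1 rests on an estimate for finite products. No restriction is placed on the number of factors or on the behavior of the string apart from (7).

**Theorem 4.5.** *Let a kernel $\gamma$ satisfy* (A1) *and* (A2). *For all $L,\varepsilon>0$ and $M\ge1$ there is $N$ with the following property. If a string $s$ has $M$-crossings of sizes $r_1,\dots,r_N$ with $r_{i+1}\le r_i/2$, then*
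$$\omega_{T[s]f}(r_N)\le\varepsilon\qquad\text{for all }f\in\mathrm{Lip}_L.$$

This estimate also applies to (6), with no assumption on second derivatives of $H$.

**Theorem 4.6.** *Let $W$ be a standard real Brownian motion. Almost surely there is a set $Z\subset(0,\infty)$ of Hausdorff dimension $1/2$, depending only on the path, such that*
$$T[W,[0,t]]f\in C^{1,u}$$
*for every $t\in(0,\infty)\setminus Z$, every Banach space with a kernel satisfying* (A1) *and* (A2), *and every Lipschitz $f$. For each such kernel the dimension $1/2$ cannot be lowered.*

In particular, Theorem 4.6 covers every superlinear, strictly convex $C^1$ Hamiltonian on $\mathbb R^d$.

## 5. Proofs

**Proof of Lemma 1.1.** (i) Fix $x$ and a unit vector $e$, and put $\varphi(\lambda)=g(x+\lambda e)$. At points of differentiability of this Lipschitz function we have $|\varphi'(\lambda)-\varphi'(\lambda')|\le\omega_g(|\lambda-\lambda'|)$. Hence $\varphi$ is $C^1$ and
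$$|\varphi(\lambda)-\varphi(0)-\lambda\varphi'(0)|\le|\lambda|\,\omega_g(|\lambda|).$$
So the directional derivatives at $x$ exist, uniformly over unit directions. They are additive in the direction, since
$$|g(x+\lambda z+\lambda z')-g(x+\lambda z)-g(x+\lambda z')+g(x)|\le\lambda\|z'\|\,\omega_g(\lambda\|z\|),\qquad\lambda>0.$$
Thus $g$ is Fréchet differentiable. The estimate for $g'$ follows by letting $z\to0$ in the definition of $\omega_g$.

(ii) Let $u=T_tg$. By (1),
$$u(x+z)-u(x)\le\sup_{\|v\|\le\Lambda}\big(g(x-tv+z)-g(x-tv)\big),$$
$$u(y+z)-u(y)\ge\inf_{\|w\|\le\Lambda}\big(g(y-tw+z)-g(y-tw)\big).$$
It remains to subtract. $\square$

**Proof of Lemma 3.1.** The first two rules in (2) give
$$T_bT_a\le T_{a+b}\le T_aT_b,\qquad a\ge0,\ b\in\mathbb R.\tag{9}$$
Indeed, for $b<0$ one splits the longer step so that two opposite steps of equal length become adjacent. Hence, for $\delta\ge0$ and all real $a,b$,
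$$T_{b-\delta}T_{a+\delta}\le T_{b-\delta}T_\delta T_a\le T_bT_a.$$
So raising an interior entry of a string lowers the operator, which proves (i).

Let $\delta=\max|s_j-s_j'|$. Comparing $(s_0,s_0',\dots,s_n',s_n)$ with $(s_0,s_0+\delta,\dots,s_n+\delta,s_n)$ and using (4), we obtain
$$T[s']f\ge T_{-\delta}T[s]T_\delta f\ge T[s]f-2K\delta.$$
By symmetry this gives (ii). For (iii), compare $s$ with $(s_0,\dots,s_0,s_n)$ and $(s_0,s_n,\dots,s_n)$. $\square$

From now on $L$ is fixed. Let $g\in\mathrm{Lip}_L$ and $t\ne0$. The *defect* of a vector $v$ for $T_tg$ at $x$ is the number
$$g(x-tv)+t\gamma(v)-T_tg(x).$$
It is zero or has the sign of $t$, and it is $2L$-Lipschitz in $x$. We call $v$ *$\delta$-extremal* if the absolute value of its defect is less than $\delta$. Such vectors exist for every $\delta>0$. By (3), they satisfy $\|v\|<\Lambda$ if $\delta\le|t|$. Under (A2) we put
$$\mu(\lambda)=\sup\big\{\|\gamma'(v)-\gamma'(w)\|:\ \|v\|,\|w\|\le\Lambda+1,\ \|v-w\|\le\lambda\big\},$$
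so that $\mu(\lambda)\to0$ as $\lambda\to+0$.

**Lemma 5.1.** *Assume* (A2). *Let $g\in\mathrm{Lip}_L$, $t\ne0$ and $u=T_tg$.*

(i) *Let $v$ be $\delta$-extremal at $x$ with $\delta\le|t|$, and put $p=\gamma'(v)$, $y=x-tv$. Then for $\|z\|\le|t|$,*
$$\operatorname{sgn}(t)\big(u(x+z)-u(x)-\langle p,z\rangle\big)\le\|z\|\mu(\|z\|/|t|)+\delta,\tag{10}$$
$$\operatorname{sgn}(t)\big(g(y+z)-g(y)-\langle p,z\rangle\big)\ge-\|z\|\mu(\|z\|/|t|)-\delta.\tag{11}$$

(ii) *If $0<\|z\|=\lambda\le\min\{1,|t|\}$, there is a vector $v$ that is $(2L+1)\lambda$-extremal at both $x$ and $x+z$ and satisfies*
$$u(x+z)-u(x)\le\langle\gamma'(v),z\rangle+\lambda\big(\mu(\lambda/|t|)+\lambda\big).$$

(iii) *Let $\delta,\rho,\varepsilon>0$. Suppose that $\|\gamma'(v)-\gamma'(w)\|\le\varepsilon$ whenever $v$ and $w$ are $\delta$-extremal at two points at distance at most $\rho$. Then $\omega_u(\rho)\le\varepsilon$.*

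**Proof.** (i) We have
$$|t\gamma(v\pm z/t)-t\gamma(v)\mp\langle p,z\rangle|\le\|z\|\mu(\|z\|/|t|).$$
Testing (1) at $x+z$ with the vector $v+z/t$ gives (10). Testing it at $x$ with $v-z/t$ gives (11).

(ii) If $t>0$, apply (10) to a $\lambda^2$-extremal vector at $x$. If $t<0$, apply it to a $\lambda^2$-extremal vector at $x+z$, with the increment $-z$. Between $x$ and $x+z$ the defect changes by at most $2L\lambda$.

(iii) Let $\|x-y\|\le\rho$. Apply (ii) to the pairs $(x,z)$ and $(y+z,-z)$. As $z\to0$ we get
$$u(x+z)-u(x)-u(y+z)+u(y)\le\varepsilon\|z\|+o(\|z\|),$$
uniformly in $x$ and $y$. Dividing an arbitrary increment into many equal parts and summing removes the error term. $\square$

**Lemma 5.2.** *Let $\|x-y\|\le\rho$ and $p,q\in E^*$. Suppose that a function $u$ satisfies*
$$|u(x+z)-u(x)-\langle p,z\rangle|\le b,\qquad |u(y+z)-u(y)-\langle q,z\rangle|\le b$$
*for $\|z\|\le2\rho$. Then $\|p-q\|\le3b/\rho$.*

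**Proof.** Let $\|z\|=\rho$. The second inequality, used with $x-y+z$ and with $x-y$, gives $|u(x+z)-u(x)-\langle q,z\rangle|\le2b$. Hence $|\langle p-q,z\rangle|\le3b$. $\square$

**Lemma 5.3.** *If a kernel satisfies* (A1), *then $E$ has an equivalent uniformly convex norm, and so is reflexive. If it also satisfies* (A2), *then $\gamma':E\to E^*$ is bijective, and its inverse $V$ is bounded and uniformly continuous on bounded sets. Moreover, if $\|V(p)\|\le\Lambda$, then*
$$H(q)-H(p)-\langle q-p,V(p)\rangle\ge\lambda\big(\|q-p\|-\mu(\lambda)\big),\qquad q\in E^*,\ \lambda\in[0,1].\tag{12}$$

**Proof.** The set $\{x:\gamma(x)+\gamma(-x)\le2\gamma(0)+1\}$ is the unit ball of an equivalent norm. This norm is uniformly convex by (A1) and the Lipschitz continuity of $\gamma$ on bounded sets.

For $p\in E^*$, the minimizing sequences of $\gamma-p$ are bounded, and by (A1) they are Cauchy. Hence $\gamma-p$ has a unique minimizer $V(p)$, which is the unique solution of $\gamma'(v)=p$. Superlinear growth makes $V$ bounded on bounded sets. For $v=V(p)$ and $w=V(q)$, convexity gives
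$$\gamma(v)+\gamma(w)-2\gamma\left(\tfrac{v+w}2\right)\le\tfrac12\langle p-q,v-w\rangle.$$
Together with (A1), this shows that $V$ is uniformly continuous on bounded sets.

Finally, $H(p)=\langle p,v\rangle-\gamma(v)$, and for every unit vector $e$,
$$H(q)\ge\langle q,v+\lambda e\rangle-\gamma(v+\lambda e)\ge H(p)+\langle q-p,v\rangle+\lambda\big(\langle q-p,e\rangle-\mu(\lambda)\big).$$
Taking the supremum over $e$ gives (12). $\square$

The next lemma produces the martingales. It says that a slope that is nearly extremal for one convolution is an average of slopes that are nearly extremal for the preceding one, whatever their signs.

**Lemma 5.4.** *Assume* (A1) *and* (A2). *Let $h\in\mathrm{Lip}_L$, $a,b\ne0$ and $g=T_ah$. For every $\delta'>0$ there is $\delta>0$ with the following property. If $v$ is $\delta$-extremal for $T_bg$ at $x$, then $\gamma'(v)$ is a finite convex combination of functionals $\gamma'(w)$, where each $w$ is $\delta'$-extremal for $T_ah$ at $x-bv$.*

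**Proof.** We may assume that $\delta'\le|a|$. Let $\Pi(y,\sigma)$ be the set of all $\gamma'(w)$ with $w$ $\sigma$-extremal for $T_ah$ at $y$. The sets $\Pi(y,\delta'/2)$ are uniformly bounded. By Lemma 5.3, the defect of $V(q)$ is uniformly continuous in $q$ on bounded sets, uniformly in $y$. So there is $\eta>0$ such that, for every $y$, the open $\eta$-neighborhood of $\Pi(y,\delta'/2)$ lies in $\Pi(y,\delta')$.

Choose $0<\lambda\le\min\{1,|a|,|b|\}$ with
$$(2L+1)\lambda\le\delta'/2,\qquad \eta':=\mu(\lambda/|a|)+\mu(\lambda/|b|)+2\lambda<\eta,$$
and put $\delta=\lambda^2$. Let $v$ be as in the statement, $p=\gamma'(v)$, $y=x-bv$, and $\|z\|=\lambda$. Put $y_1=y$ if $b>0$ and $y_1=y-z$ if $b<0$. In both cases (11) gives
$$g(y_1+z)-g(y_1)\ge\langle p,z\rangle-\lambda\big(\mu(\lambda/|b|)+\lambda\big).$$
One of the points $y_1$, $y_1+z$ is $y$. Therefore Lemma 5.1(ii), applied to $g=T_ah$, provides $q\in\Pi(y,\delta'/2)$ with
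$$g(y_1+z)-g(y_1)\le\langle q,z\rangle+\lambda\big(\mu(\lambda/|a|)+\lambda\big).$$
Thus every $z$ of norm $\lambda$ satisfies
$$\langle p,z\rangle\le\sup_{q\in\Pi(y,\delta'/2)}\langle q,z\rangle+\eta'\|z\|.$$
By reflexivity and the separation theorem, the distance from $p$ to the convex hull of $\Pi(y,\delta'/2)$ is at most $\eta'$. Take a convex combination within distance less than $\eta$ of $p$, and translate all its points by the difference. The new points lie in $\Pi(y,\delta')$, and their combination is $p$. $\square$

The following lemma is a form of the classical fact that minimizing characteristics do not meet at interior times; compare [2] and [8, Lemma 5.4].

**Lemma 5.5.** *Assume* (A2). *Let $g\in\mathrm{Lip}_L$, $ab>0$, $|a|,|b|\ge r\ge\delta$ and $0<\kappa\le1/2$. Let $v$ and $w$ be $\delta$-extremal for $T_{a+b}g$ at $x$ and $y$, respectively. If $\|(x-bv)-(y-bw)\|\le\kappa r$, then*
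$$\|\gamma'(v)-\gamma'(w)\|\le6\mu(2\kappa)+\frac{3\delta}{\kappa r}.$$

**Proof.** Put $u=T_ag$ and $x^\circ=x-bv$. The defect of $v$ for $T_{a+b}g$ at $x$ is the sum of its defects for $T_ag$ at $x^\circ$ and for $T_bu$ at $x$. These two do not have opposite signs, so each is less than $\delta$ in absolute value. Applying (10) to $T_ag$ and (11) to $T_bu$, we get
$$|u(x^\circ+z)-u(x^\circ)-\langle\gamma'(v),z\rangle|\le2\kappa r\,\mu(2\kappa)+\delta,\qquad\|z\|\le2\kappa r.$$
The same holds at $y-bw$ with $\gamma'(w)$. Now use Lemma 5.2 with $\rho=\kappa r$. $\square$

To prove Theorem 4.5 we follow the slopes backward through the product, starting from two nearby points. A bounded martingale in a superreflexive space cannot move appreciably in many disjoint time intervals, a principle familiar from Pisier [14]. At a scale where both martingales are almost at rest, Lemma 5.5 forces them to be close. Their means are then close too.

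**Proof of Theorem 4.5.** *Step 1. Constants.* Let $B=\{\gamma'(v):\|v\|\le\Lambda\}$, and let $D$ bound both the diameter of $B$ and the oscillation of $H$ on $B$. Choose, in this order:

- $\kappa\in(0,1/2]$ with $6\mu(2\kappa)\le\varepsilon/4$;
- $\beta>0$ such that $\|V(p)-V(q)\|\le\kappa/(4M)$ for $p,q\in B$ with $\|p-q\|\le2\beta$;
- $d>0$ such that the left side of (12) is at least $d$ for $p,q\in B$ with $\|p-q\|\ge\beta$;
- positive integers $m$ and $l$ with $2D^2/(md)\le\varepsilon/2$ and $(1+4\Lambda M)2^{-l}\le\kappa/2$.

Put $N=ml+1$.

Let $s$ be as in the theorem and $f\in\mathrm{Lip}_L$. We may assume that $s_n=0$ and that all steps $t_j=s_j-s_{j-1}$ are nonzero. For $0\le i\le m$ put $\rho_i=r_{il+1}$, and let $k_i$ be the index of the corresponding crossing. Then $\rho_m=r_N$ and
$$(1+4\Lambda M)\rho_i\le\kappa\rho_{i-1}/2.\tag{13}$$
The variation of $s$ after $k_i$ is at most $M\rho_i<\rho_{i-1}$, whereas after $k_{i-1}$ it is at least $\rho_{i-1}$. Hence $k_0<k_1<\dots<k_m$.

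Put $f_0=f$ and $f_j=T_{t_j}f_{j-1}$. Choose successively positive numbers
$$\delta_j\le\min\{|t_j|,\ \rho_m,\ \varepsilon\kappa\rho_m/12\},\qquad j=1,\dots,n,$$
so that for $j\ge2$ Lemma 5.4 holds with $h=f_{j-2}$, $a=t_{j-1}$, $b=t_j$, $\delta'=\delta_{j-1}$ and $\delta=\delta_j$. Let $\Pi_j(x)$ be the set of all $\gamma'(v)$ with $v$ $\delta_j$-extremal for $T_{t_j}f_{j-1}$ at $x$. Note that $\Pi_j(x)\subset B$. By Lemma 5.1(iii) it suffices to prove that
$$\|p-q\|\le\varepsilon\quad\text{whenever}\quad\|x-y\|\le\rho_m,\ \ p\in\Pi_n(x),\ \ q\in\Pi_n(y).\tag{14}$$

*Step 2. Two martingales.* Fix such $x,y,p,q$, and start from $(x_n,p_n)=(x,p)$. Given $p_j\in\Pi_j(x_j)$ with $j\ge2$, put
$$x_{j-1}=x_j-t_jV(p_j),$$
and draw $p_{j-1}$ from a finitely supported distribution on $\Pi_{j-1}(x_{j-1})$ with mean $p_j$. Lemma 5.4 provides such a distribution. Then $p_n,p_{n-1},\dots,p_1$ is a martingale on a finite probability space, with values in $B$. Construct $(y_j,q_j)$ from $(y,q)$ in the same way, independently.

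*Step 3. A quiet block.* For $1\le i\le m$ let $F_i$ be the event that $\|p_j-p_{k_i}\|\ge\beta$ for some $j\in[k_{i-1},k_i]$. Let $\nu$ be the largest such $j$, or $k_{i-1}$ if there is none. Since the index runs downward, $\nu$ is a stopping time. Optional stopping gives
$$\mathbb E\langle p_\nu-p_{k_i},V(p_{k_i})\rangle=0,\qquad \mathbb EH(p_\nu)\le\mathbb EH(p_{k_{i-1}}).$$
The left side of (12) is nonnegative, so the choice of $d$ yields
$$d\,\mathbb P(F_i)\le\mathbb EH(p_{k_{i-1}})-\mathbb EH(p_{k_i}).$$
Summing, we get $\sum_i\mathbb P(F_i)\le D/d$. The corresponding events $G_i$ for $(q_j)$ satisfy the same bound. We can therefore fix a nonrandom $i$ with
$$\mathbb P(F_i\cup G_i)\le\frac{2D}{md}.$$

*Step 4. Comparison.* Put $k=k_{i-1}$. Since $\sum_{j>k}t_j=-s_k$, we have
$$x_k-s_kV(p_k)=x-\sum_{j>k}t_j\big(V(p_j)-V(p_k)\big).\tag{15}$$
Outside $F_i$ we have $\|p_j-p_k\|\le2\beta$ for $k<j\le k_i$. By (7) these terms of the sum contribute at most $\kappa\rho_{i-1}/4$ in norm. The terms with $j>k_i$ contribute at most $2\Lambda M\rho_i$. The same applies to $(y_j,q_j)$ outside $G_i$. Hence, by (13), outside $F_i\cup G_i$,
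$$\big\|\big(x_k-s_kV(p_k)\big)-\big(y_k-s_kV(q_k)\big)\big\|\le\rho_m+\frac{\kappa\rho_{i-1}}2+4\Lambda M\rho_i\le\kappa\rho_{i-1}.$$
On this event Lemma 5.5, with $a=-s_{k-1}$, $b=s_k$ and $r=\rho_{i-1}$, gives $\|p_k-q_k\|\le\varepsilon/2$. Consequently,
$$\|p-q\|=\|\mathbb E(p_k-q_k)\|\le\frac\varepsilon2+D\cdot\frac{2D}{md}\le\varepsilon.$$
This proves (14). $\square$

For admissible $\tau$ we now write $c_0=0$, $c_k=\tau_1-\tau_2+\dots+(-1)^{k-1}\tau_k$ and $c=\lim c_k$. Then $0\le c_k\le\tau_1$ and $c>0$. By induction from the first inequality in (9), the $k$-th partial product of (5) is at most $T_{c_k}f$. Hence, for Lipschitz $f$,
$$P_\tau f\le T_cf.\tag{16}$$
We shall also use that (1) gives
$$T_tp=p-tH(p)\qquad\text{for all }p\in E^*,\ t\in\mathbb R.\tag{17}$$

**Proof of Theorem 4.1.** (i) $\Rightarrow$ (ii). Let $\theta=\sup\tau_{k+1}/\tau_k$. The numbers $c_k-c$ alternate in sign, and
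$$(1-\theta)\tau_{k+1}\le|c_k-c|\le\tau_{k+1},\qquad\sum_{j>k}\tau_j\le\frac{\tau_{k+1}}{1-\theta}.$$
So for each $k\in\{1,\dots,n\}$ the string $s^{(n)}=(tc_0,\dots,tc_n,tc)$ has an $M$-crossing of size $t(1-\theta)\tau_{k+1}$, with $M=(1-\theta)^{-2}$.

Given $\varepsilon>0$, take $N$ from Theorem 4.5. Select $N$ of the numbers $(1-\theta)\tau_{k+1}$, each at most half the preceding one, and let $\rho$ be the last of them. Then $\omega_{T[s^{(n)}]f}(t\rho)\le\varepsilon$ for all large $n$. Since $T[s^{(n)}]f\to P_{t\tau}f$, we obtain $\omega_{P_{t\tau}f}(t\rho)\le\varepsilon$. The number $\rho$ does not depend on $t$ or on $f\in\mathrm{Lip}_L$. Lemma 1.1(i) now gives (ii) and (8).

(ii) $\Rightarrow$ (i). Let $U$ be an open ball, let $L$ be a Lipschitz constant of $\gamma$ on $U$, and take $f=L\|\cdot\|$. By (16), $P_\tau f\le T_cf\le\gamma_c$. Let $v\in U$, and let $p$ be a subgradient of $\gamma$ at $v$. Then $f\ge p$, so (17) gives
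$$P_\tau f(cv)\ge\langle p,cv\rangle-cH(p)=c\gamma(v).$$
Thus $P_\tau f=\gamma_c$ on $cU$, and (A2) follows. This implication did not use (A1). $\square$

**Proof of Theorem 4.2.** The necessity of (A2) has just been proved, so assume (A2). Let $h\in\mathrm{Lip}_L$, $g=T_{-a}h$ and $u=T_bg$, where $0<2\Lambda b\le a$. Adding (10) for $z$ and $-z$ and letting $\delta\to0$, we get
$$g(x+z)+g(x-z)-2g(x)\ge-2\|z\|\mu(\|z\|/a),\qquad\|z\|\le a.$$
Let $\|z\|\le b$, $\|v_\pm\|\le\Lambda$ and $\bar v=(v_++v_-)/2$. The points $x\pm z-bv_\pm$ lie within $2\Lambda b$ of their midpoint $x-b\bar v$. Put $e=4\Lambda b\,\mu(2\Lambda b/a)$. The last inequality and the convexity of $\gamma$ give
$$\sum_\pm\big(g(x\pm z-bv_\pm)+b\gamma(v_\pm)\big)\ge2g(x-b\bar v)+2b\gamma(\bar v)-e\ge2u(x)-e.$$
Hence $u(x+z)+u(x-z)\ge2u(x)-e$. Combining this with (10), we find that every $\delta$-extremal vector $v$ for $T_bg$ at $x$, with $\delta\le b$, satisfies
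$$|u(x+z)-u(x)-\langle\gamma'(v),z\rangle|\le\|z\|\mu(\|z\|/b)+\delta+e,\qquad\|z\|\le b.$$
Let $0<\lambda\le1/4$. Apply Lemmas 5.2 and 5.1(iii) with $\rho=2\lambda b$, and let $\delta\to0$. This gives
$$\omega_u(2\lambda b)\le6\mu(4\lambda)+6\Lambda\lambda^{-1}\mu(2\Lambda b/a).$$
By the last rule in (2), the same bound holds for $u=T_{-b}T_ah$.

Use this bound for the $k$-th partial product, and Lemma 1.1(ii) for all later factors. We obtain
$$\omega_{P_{t\tau}f}(t\lambda\tau_k)\le6\mu(4\lambda)+6\Lambda\lambda^{-1}\mu(2\Lambda\tau_k/\tau_{k-1}),\tag{18}$$
provided that $2\Lambda\tau_k\le\tau_{k-1}$ and $2\Lambda\sum_{j>k}\tau_j\le\lambda\tau_k$. For fixed $\lambda$ these conditions hold for large $k$, and the last term of (18) tends to zero. Since $\lambda$ may be taken arbitrarily small, (8) follows.

In the Hölder case we have $\tau_{k+1}=\tau_k^2$. For large $k$ we may take $\lambda=\tau_k^{\alpha/4}$. Then $\lambda\tau_k\ge\tau_{k+1}$, and the right side of (18) is at most $C\tau_k^{\alpha^2/4}=C\tau_{k+2}^{\alpha^2/16}$. Hence $\omega_{P_{t\tau}f}(t\rho)\le C\rho^{\alpha^2/16}$ for $\tau_{k+2}\le\rho\le\tau_{k+1}$. The remaining values of $\rho$ are covered by the bound $2L$. $\square$

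**Proof of Theorem 4.3.** We extend the symmetry argument of [8, Example 4.5] by finding a class that is invariant under both convolutions. Let $\mathcal K$ consist of the Lipschitz functions $g$ on $\mathbb R^2$ that are even in each variable and have the following property: for every $R$ there is $a>0$ such that
$$g(x_1+h,x_2)\ge g(x)+ah^2,\qquad g(x_1,x_2+h)\le g(x)-ah^2,\qquad x_1,x_2,h\in[0,R].\tag{19}$$
The function $f$ belongs to $\mathcal K$ and is not differentiable at $0$. The map $Jg(x_1,x_2)=-g(x_2,x_1)$ preserves $\mathcal K$, and $T_{-t}=JT_tJ$. It therefore suffices to show that for $g\in\mathcal K$ and $t>0$ the function
$$u(x)=T_tg(x)=\min_y\big(g(y)+t^{-3}|x-y|^4\big)$$
belongs to $\mathcal K$ and is not differentiable at $0$.

The function $u$ is Lipschitz and even in each variable. The point $y=x$ is never a minimizer, by evenness and the second inequality in (19), since $ah^2>t^{-3}h^4$ for small $h>0$. In particular, for $x=0$ there are two distinct minimizers $\pm y$. A gradient of $u$ at $0$ would have to equal both $\gamma_t'(y)$ and $\gamma_t'(-y)$, so none exists.

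It remains to verify (19) for $u$. Let $x$ range over a compact set. The pairs $(x,y)$ with $y$ a minimizer for $x$ then form a compact set, on which $|x-y|\ge b$ for some $b>0$. If $x_1,x_2\ge0$, there is a minimizer with $y_1,y_2\ge0$, since $y_i$ can be replaced by $|y_i|$. It satisfies $y_1\le x_1$, because otherwise replacing $y_1$ by $x_1$ would lower both terms. Below, $a$ is the constant of $g$ for a sufficiently large square.

Let $y$ be such a minimizer for $x$. Testing $u(x_1,x_2+h)$ with $(y_1,y_2+h)$ gives the second inequality in (19) for $u$.

Now let $y$ be such a minimizer for $x'=(x_1+h,x_2)$, and put $d=x_1+h-y_1\ge0$. Since $y_1+d\ge h$, we can write $h=h_1+h_2$ with $0\le h_1\le y_1$ and $0\le h_2\le d$. For $\tilde y=(y_1-h_1,y_2)$ we have
$$|x'-y|^2-|x-\tilde y|^2=d^2-(d-h_2)^2\ge h_2^2,$$
and hence $|x'-y|^4-|x-\tilde y|^4\ge b^2h_2^2$. Testing $u(x)$ with $\tilde y$, we obtain
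$$u(x')-u(x)\ge ah_1^2+t^{-3}b^2h_2^2\ge\tfrac12\min\{a,t^{-3}b^2\}\,h^2.$$
Thus $u\in\mathcal K$. $\square$

**Proof of Corollary 4.4.** (i) The function $f$ differs from a Lipschitz function by a bounded one. So the infimum defining $f_1=T_{\tau_1}f$ can be restricted to a bounded set of vectors $v$ that does not depend on $x$. As $\gamma$ is Lipschitz on bounded sets, $f_1$ is Lipschitz. Theorem 4.1 and (2), applied to the remaining factors, give convergence and smoothness.

Let $f_k$ be the $k$-th partial product. By (9), $f_k\le T_{c_k}f\le f$. Lemma 3.1(i), applied to $(c_1,\dots,c_k)$ and $(c_1,\dots,c_1,c_k)$, gives $f_k\ge T_{c_k-c_1}f_1\ge f_1$. So $f_1\le P_\tau f\le f$, and the three functions have the same infimum because $\gamma\ge0$.

Every minimizer of $f$ therefore minimizes $P_\tau f$. Conversely, if $x$ minimizes $P_\tau f$, then $f_1(x)=\inf f$. Hence there are vectors $v_n$ with $\gamma(v_n)\to0$ and $f(x-\tau_1v_n)\to\inf f$. By (A1), $v_n\to0$, so lower semicontinuity gives $f(x)=\inf f$. Finally, $f\boxplus\gamma_t\to f$ as $t\to+0$ at every point of lower semicontinuity [8, Lemma 5.2], and the pointwise convergence follows.

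(ii) The strings $s=(0,c_0-c,\dots,c_n-c,0)$ have entries in $[-1,1]$. By Lemma 3.1(i),
$$g=T_{-1}T_1g\le T[s]g\le T[s]h\le T_1T_{-1}h=h.$$
As $n\to\infty$, $T[s]g$ tends to $P_\tau(g\boxminus\gamma_c)$. $\square$

For the last proof we recall the *skeleton* of a continuous path $\xi$ on a compact interval $I$ from [7]. Mark a maximum point and a minimum point of $\xi$ on $I$. Starting from the later of the two, continue to the right, alternately marking the last minimum point and the last maximum point on the part of $I$ that remains. Proceed symmetrically to the left. Let $\ell(I)$ be the sum of the absolute increments of $\xi$ between consecutive marked points.

Between two consecutive marked points the path stays between its values at these points. Its oscillation on the two remaining end pieces tends to zero. Keep finitely many consecutive marked points, including the first two, together with the endpoints of $I$. By Lemma 3.1(ii), (iii) and (4), the resulting *skeleton strings* $s$ have these properties:

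- their variation is at most $\ell(I)$;
- one of their steps joins $\max_I\xi$ and $\min_I\xi$;
- $T[s]f\to T[\xi,I]f$ uniformly as more points are kept, and uniformly in $f\in\mathrm{Lip}_L$.

For Brownian motion, [7, Theorem 1.3] gives $\mathbb P(\ell([0,1])\ge x)\le C\exp(-C'x^{3/2})$ for $x\ge2$, with positive constants $C,C'$. We only need the consequence
$$C_0:=\mathbb E\,e^{\ell([0,1])}<\infty.\tag{20}$$

**Proof of Theorem 4.6.** Multiplying a string by a positive constant only rescales the sizes of its crossings. By Brownian scaling it is therefore enough to construct $Z$ within $[1,2]$.

*Step 1. Short intervals.* By (20), scaling and the Borel–Cantelli lemma, almost surely for all large $m$ every dyadic interval $J\subset[0,2]$ of length $2^{-m}$ satisfies
$$\ell(J)\le m2^{-m/2}.$$
Let $q\ge2$ be a power of $2$, and let $n$ be large. For $t\in[1,2]$ let $a$ be the largest multiple of $q^{-2n}$ with $a\le t$. Up to its right endpoint, $[a-q^{-2n},t]$ is a union of consecutive dyadic intervals $J$ of distinct lengths, none exceeding $q^{-2n}$. Hence
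$$\lambda_{n+1}:=q^n\sum_J\ell(J)\le C_1n\log q,\tag{21}$$
where $C_1$ is an absolute constant.

*Step 2. The exceptional set.* Fix $\varepsilon\in(0,1/4)$ and put $A=3(C_1+2)\varepsilon^{-1}\log q$. For a multiple $a\in[1,2]$ of $q^{-2n}$, put $a_j=a-q^{-2j}$. For $1\le j\le n$ put $I_j=[a_{j-1},a_j]$ and
$$\lambda_j=q^{j-1}\ell(I_j),\qquad \zeta_j=q^{j-1}\min\Big\{\max_{I_j}W-W(a_j),\ W(a_j)-\min_{I_j}W\Big\}.$$
The pairs $(\lambda_j,\zeta_j)$ are independent. Scaling gives $\mathbb Ee^{\lambda_j}\le C_0$. Time reversal and the reflection principle give $\mathbb P(\zeta_j\le y)\le2y$.

Call $a$ *bad at level $n$* if $\sum_{j\le n}\lambda_j>2n\log q$, or if $\zeta_j\le2A/q$ for at least $(1-2\varepsilon)n$ indices $j$. Since $A=O(\log q)$, we can fix $q=q(\varepsilon)$ so large that, for all $n$, the probability of this event is at most
$$C_0^nq^{-2n}+2^n(4A/q)^{(1-2\varepsilon)n}\le q^{-(1-3\varepsilon)n}.$$
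Let $Z_\varepsilon$ be the set of $t\in[1,2]$ that, for infinitely many $n$, lie in an interval $[a,a+q^{-2n})$ with $a$ bad at level $n$. There are at most $2q^{2n}$ points $a$ at level $n$, and
$$\sum_n2q^{2n}\,q^{-(1-3\varepsilon)n}\,\big(q^{-2n}\big)^{1/2+2\varepsilon}<\infty.$$
So almost surely $\dim Z_\varepsilon\le1/2+2\varepsilon$. The set $Z=\bigcap_{k\ge5}Z_{1/k}$ depends only on $W$ and has dimension at most $1/2$.

*Step 3. Crossings.* Let $t\in[1,2]\setminus Z_\varepsilon$. For all large $n$, the point $a$ of Step 1 is not bad and (21) holds. Put
$$\sigma_j=\sum_{i=j+1}^{n+1}\lambda_iq^{j+1-i},\qquad1\le j\le n.$$
Then $\sigma_jq^{-j}$ is the total skeleton length of the intervals into which $[a_j,t]$ has been divided. Since $q\ge2$,
$$\sum_{j\le n}(\lambda_j+\sigma_j)\le3\sum_{j\le n+1}\lambda_j\le\varepsilon An.$$
So at most $\varepsilon n$ indices have $\lambda_j+\sigma_j>A$. As $a$ is not bad, at least $\varepsilon n$ indices satisfy both
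$$\lambda_j+\sigma_j\le A\qquad\text{and}\qquad\zeta_j>2A/q.\tag{22}$$

Concatenate skeleton strings of $I_1,\dots,I_n$ and of the first finitely many intervals $J$, and append the value $W(t)$. The operators of the strings $s$ so obtained approximate $T[W,[a_0,t]]$.

Let $j$ satisfy (22), and put $r=Aq^{-j}$. Then $|W(t)-W(a_j)|\le r$, while $\max_{I_j}W>W(a_j)+2r$ and $\min_{I_j}W<W(a_j)-2r$. After the step of $s$ that joins these two extreme values, the variation is at most
$$\lambda_jq^{1-j}+\sigma_jq^{-j}\le qr.$$
This step is therefore a $q$-crossing of size $Aq^{-j}$.

Now fix a kernel with (A1) and (A2), a function $f\in\mathrm{Lip}_L$ and $\varepsilon'>0$. Take $N$ from Theorem 4.5 for $L$, $\varepsilon'$ and $M=q$, and choose a large $n$ with $\varepsilon n\ge N$. Apply that theorem to the strings $s$ and the function $T[W,[0,a_0]]f\in\mathrm{Lip}_L$. In the limit, $u=T[W,[0,t]]f$ satisfies $\omega_u(Aq^{-n})\le\varepsilon'$. By Lemma 1.1(i), $u\in C^{1,u}$.

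*Step 4. Sharpness.* Take $p\in E^*\setminus\{0\}$ and $f=\min\{p,-p\}$. Suppose that $W(t)=\max_{[0,t]}W$. Lemma 3.1(i) and (17) give
$$T[W,[0,t]]f\ge T_{W(t)}f=\min\big\{p-W(t)H(p),\ -p-W(t)H(-p)\big\}.$$
The reverse inequality follows from $f\le\pm p$ and (17). So the solution at time $t$ is a minimum of two affine functions with different slopes, and is not differentiable everywhere. Almost surely these record times form a set of Hausdorff dimension $1/2$ [13, Chapter 4]. This proves the last assertion and shows that $\dim Z=1/2$. $\square$
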